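\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\supp}{supp}

\title{Contextual Bandits with Latent Confounders on General Causal Graphs:
The Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits in which several context variables and several
intervenable variables affect the reward through a network of latent variables,
each with at most $m$ states. The reward is the only feedback, and a latent
confounder may be correlated with the context in an arbitrary way. For every
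such causal graph $G$ we show that the minimax regret is
$\min\{T,\sqrt{D(G)T}\}$, up to factors polynomial in $m$ and in logarithms.
The quantity $D(G)$ has an explicit formula in terms of partition connectivity.
No separability, incoherence, conditioning or gap assumption is made. In general
$D(G)$ is neither the number of parameters nor the size of the reward table, and
its exponent can be fractional: a graph with about $n^2$ parameters and $n^3$
context--arm pairs has $D(G)=n^{5/2}$. The upper bound rests on a completion
theorem for arbitrary observation patterns, which we prove with a container
lemma for multilinear models. The algorithm is not computationally efficient.
\end{abstract}

\section{Introduction}

A contextual bandit with $L$ contexts and $K$ arms has minimax regret of order
$\sqrt{LKT}$. This is of little use when both $L$ and $K$ are large, so one looks
for structure that lets different contexts share their observations. Sen,
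Shanmugam, Kocaoglu, Dimakis and Shakkottai~\cite{sen} proposed a causal source
of such structure. In their model the context is tied to the reward only through
a latent confounder with few states, and so the reward matrix has low rank. They
closed by asking about general causal models, in which only some variables can
be set and others, possibly latent, also affect the reward. We answer this
question for the minimax regret.

\medskip\noindent\textbf{A Recommendation Example:}
A user has a home town $S_1$ and a favourite director $S_2$, and is offered a
film $A$. Each variable takes $n$ values. One hidden bit records whether the
film is relevant in the town, and another whether it suits admirers of the
director. Satisfaction depends on these two bits and on the user's hidden mood.
The model has about $n^2$ parameters, and there are $n^3$ context--arm pairs. One
might hope for regret $\sqrt{n^2T}$, or fear $\sqrt{n^3T}$. The truth is
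$\sqrt{n^{5/2}T}$.

\medskip\noindent\textbf{Hidden Unstructured Bandits:}
To see where the exponent comes from, pick $N$ random users and give each a
secret film. Switch on the (town, film) and (director, film) pairs that these
choices use, and pay a bonus when both bits are on. A wrong film earns the bonus
with probability about $(N/n^2)^2$, which stays below $1/n$ until
$N\approx n^{3/2}$. So the model contains $n^{3/2}$ unrelated bandits with $n$
arms each. Our main theorem says that, in every graph, randomly planted bandits
of this kind are the only obstacle to learning.

\subsection{Main Contributions}

\textbf{1. (Minimax Regret for General Graphs)}
We define the \emph{effective size} $D(G)$ of a causal graph and prove that the
minimax regret is $\min\{T,\sqrt{D(G)T}\}$ up to $\mathrm{poly}(m,\log LKT)$
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The conditional distributions
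and the context distribution are arbitrary and unknown.

\medskip\noindent\textbf{2. (Completion on Arbitrary Patterns)}
A learner with small regret can sample heavily only from nearly optimal arms,
and these may form a very irregular set. Theorem~\ref{thm:completion} shows that,
for \emph{any} set of entries, about $t$ noisy queries per row inside the set
determine \emph{all} its entries, except in about $D(G)/t$ rows.

\medskip\noindent\textbf{3. (Containers for Multilinear Models)}
Regression leaves rare large errors, and these may lie exactly at the best arms.
Lemma~\ref{lem:container} shows that such errors either concentrate in a small
set with a short description, or recombine to give many more errors. In both
cases they can be located.

\subsection{Related Work}

\textbf{Low-Rank Contextual Bandits:}
Sen et al.~\cite{sen} prove a gap-dependent logarithmic bound under separability
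and weak isometry conditions. For incoherent matrices, Jain and Pal~\cite{jain}
obtain $T^{2/3}$ regret in general and $\sqrt T$ regret in rank one. When the
matrix has only $r$ distinct rows, Lee et al.~\cite{lee} obtain
$\tilde O(\sqrt{r^3(L+K)T})$, which Lu and Zhang~\cite{luzhang} improve to
$\tilde O(\sqrt{r(L+K)T})$. For incoherent, well-conditioned matrices of fixed
rank, Jedra et al.~\cite{jedra} obtain $\tilde O((L+K)^{3/4}\sqrt T)$. They
record the rate $\tilde O(\sqrt{\mathrm{poly}(r)(L+K)T})$ as an open question.
That rate is the smallest case of Theorem~\ref{thm:upper}. Tensor
bandits~\cite{zhou} use one factor for each observed variable, whereas our
factors overlap. Bounds of order $\sqrt{KT\log|\mathcal F|}$ for a general
function class $\mathcal F$~\cite{foster} give only $\sqrt{LKT}$ here.

\medskip\noindent\textbf{Causal Bandits:}
Much of the work that follows Lattimore, Lattimore and Reid~\cite{llr}, such
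as~\cite{lmty}, gains from observing other variables after the intervention.
Lee and Bareinboim~\cite{lb} use the graph to discard interventions when some
variables cannot be manipulated. In our setting, as in~\cite{sen}, the reward is
the only feedback and the gain comes from the small state spaces of the latent
variables.

\medskip\noindent\textbf{Techniques:}
Covering sparse structures by a small family of small sets is the container
method of Balogh, Morris and Samotij~\cite{bms} and Saxton and
Thomason~\cite{st}. We need a version for real labels with cancellations. Our
proof of it uses the pinning argument of~\cite{montanari,rt} and barycentric
spanners~\cite{ak}. Completion with abstention was studied by Hazan et
al.~\cite{hazan}, with average error guarantees. The logarithm of our quantity
$\lambda$ is a multivariate mutual information~\cite{cn,chan}, also called
partition connectivity. We group contexts by frequency as in~\cite{lee,luzhang},
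and the last step of our lower bound is the argument of~\cite{auer}.

\section{Problem Statement and Main Results}

\subsection{System Model}

\textbf{Causal Graph:}
The known directed acyclic graph $G$ has three kinds of nodes.
\begin{itemize}
\item The \emph{context variables} are roots. Their joint value $s$, the
context, ranges over a product set of size $L$.
\item The \emph{action variables} are also roots. Their joint value $a$, the
arm, ranges over a product set of size $K\ge2$.
\item The set $\cV$ of \emph{mechanisms} consists of a latent confounder $Z$,
any number of latent mediators, and the reward $Y\in[0,1]$. We put $d=|\cV|$.
\end{itemize}
Each latent variable has at most $m$ states, where $m\ge2$. The confounder has
no parents, and its joint distribution with the context is arbitrary. This is
the bidirected edge of~\cite{sen}. Every other mechanism has an arbitrary
conditional distribution given its parents. All action variables and all latent
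variables are ancestors of $Y$.

\medskip\noindent\textbf{Bandit Setting:}
In round $i$ the learner sees an independent context $s_i$, performs the
intervention $a_i$, and sees the reward. It knows $G$, the cardinalities and the
horizon $T$, but none of the distributions.

\medskip\noindent\textbf{Regret:}
Let $U(s,a)=\EE[Y\mid s,do(a)]$. The regret is
\[
R(T)=\EE\sum_{i=1}^T\Big(\max_a U(s_i,a)-U(s_i,a_i)\Big).
\]

\subsection{Notation}

A pair $e=(s,a)$ is an \emph{entry}, and it lies in \emph{row} $s$. The
\emph{scope} of $Z$ is the set of all context variables. The scope of any other
mechanism is the set of context and action variables among its parents.

For $B\subseteq\cV$, let $e_B$ be the restriction of $e$ to the union of the
scopes in $B$. We call $e_B$ a \emph{$B$-cell} and identify it with the set of
entries that have this restriction. Let $n_B$ be the number of $B$-cells, and
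let $K_B$ be the number of joint values of the action variables in these scopes.
If $Z\in B$, then every $B$-cell lies in one row and $n_B=LK_B$. A $\cV$-cell is
a single entry.

A table $U$ has \emph{rank $r$ over $G$} if
\begin{equation}\label{eq:rank}
U(e)=\sum_{i=1}^r\prod_{v\in\cV}w_v(e_v)_i
\end{equation}
for some vectors $w_v(c)\in[-1,1]^r$, which we call \emph{labels}. The mean
reward of a causal model has this form with $r=m^{d-1}$. Indeed, let $i$ run over
the joint states of the latent variables, and take as factors $\PP(Z\mid s)$, the
conditional probabilities of the mediators, and the conditional mean of $Y$.

\subsection{Main Results}

\begin{definition}[Effective size]
Let $\lambda(\{Z\})=L$. For every larger set $B\subseteq\cV$ containing $Z$, let
\[
\lambda(B)=\min\left(\frac{n_{B_0}n_{B_1}\cdots n_{B_b}}{n_B}\right)^{1/b},
\]
where the minimum is over all $b\ge1$ and all partitions of $B$ into nonempty
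blocks $B_0,\dots,B_b$. The effective size of $G$ is
\[
D=D(G)=\max_{B\subseteq\cV:\ Z\in B}K_B\,\lambda(B).
\]
\end{definition}

Roughly, $\lambda(B)$ is the number of contexts that can be given their own
secret arms, out of $K_B$, using the mechanisms in $B$.

\begin{theorem}\label{thm:upper}
There is an algorithm such that, for every context distribution and all rewards
in $[0,1]$ whose mean has rank $r$ over $G$,
\[
R(T)\le\big(r\log(8LKT)\big)^{c_1}\sqrt{D(G)\,T},
\]
where $c_1$ depends only on $d$. In particular, this holds for every causal model
on $G$ with $r=m^{d-1}$.
\end{theorem}

The algorithm is given in Section~\ref{sec:algo}. Its main component is the
following result. A \emph{batch} is a set of queries chosen together.

\begin{theorem}\label{thm:completion}
There are a constant $c_2=c_2(d)$ and a randomized procedure with the following
property. Let $U$ have rank $r$ over $G$, let $0<\theta<1$, and let $\tilde U$ be
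a fixed table with $|\tilde U-U|\le\theta$ everywhere. Let $E$ be any set of
entries, let $t\ge1$ be an integer, and let $\ell\ge r\log(8LKt/\theta)$. The
procedure reads $\tilde U$ only on $E$. It uses at most $\ell^{c_2}$ batches and
at most $\ell^{c_2}t$ reads in each row. With probability at least
$1-e^{-\ell}$, its output $\hat U$ satisfies
\[
|\hat U(e)-U(e)|\le(2r)^{c_2}\,\theta
\]
for every $e\in E$ outside a set of at most $\ell^{c_2}D/t$ rows.
\end{theorem}

\noindent\textbf{Remark:} The limit on reads in each row is essential for us,
because the learner cannot choose which context arrives.

\subsection{Examples}

In the table, the $S$'s are context variables and the $A$'s are action
variables, each with $n$ values. Parameter counts are orders of magnitude for
fixed $m$.

\begin{center}
\begin{tabular}{lccc}
\toprule
Nonempty scopes other than that of $Z$ & Parameters & $LK$ & $D(G)$\\
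\midrule
$\{A\}$, with one context variable & $n$ & $n^2$ & $n$\\
$\{S,A\}$ & $n^2$ & $n^2$ & $n^2$\\
$\{S_1,A\},\ \{S_2,A\}$ & $n^2$ & $n^3$ & $n^{5/2}$\\
$\{S_1,A_1\},\ \{S_2,A_2\}$ & $n^2$ & $n^4$ & $n^3$\\
$\{S_1,A_1\},\ \{A_1,A_2\},\ \{S_2,A_2\}$ & $n^2$ & $n^4$ & $n^{10/3}$\\
\bottomrule
\end{tabular}
\end{center}

In these examples each observed variable lies in at most two scopes, so the
shared variables form the edges of a graph on $B$. By the theorem of Tutte and
Nash-Williams, $\log_n\lambda(B)$ is then the fractional spanning tree packing
number of that graph, for $|B|\ge2$.

The first line is the model of~\cite{sen}, for which $D=\max\{L,K\}$. Every
matrix of ordinary rank $r$ with entries in $[0,1]$ has rank $r$ over this graph:
expand its rows in a basis of rows of maximal volume. So
Theorem~\ref{thm:upper} gives regret
$\tilde O(\mathrm{poly}(r)\sqrt{(L+K)T})$ for all such matrices.

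\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
For every $G$, every $T$ and every algorithm, there is a causal model on $G$,
with binary latent variables and Bernoulli rewards, for which
\[
R(T)\ge c_3\min\big\{T,\sqrt{D(G)\,T}\big\}.
\]
Here $c_3>0$ depends only on $d$.
\end{theorem}

The proof is in Section~\ref{app:lower}.

\section{Container-Bandit Algorithm}\label{sec:algo}

We may assume $T>D$, since otherwise Theorem~\ref{thm:upper} is trivial. Let
$\epsilon_*=\sqrt{D/T}$, and let $\ell$ be $r^2\log(8LKT)$ times a large constant
depending on $d$.

\medskip\noindent\rule{\linewidth}{0.2pt}

\noindent\textbf{(a)} Play arbitrarily for $\lceil\ell^2L/\epsilon_*\rceil$
rounds. Contexts with empirical frequency below $\epsilon_*/L$ get arbitrary arms
from then on. Group the other contexts by the dyadic interval that contains their
empirical frequency.

\medskip\noindent\textbf{(b)} Treat each group $\cX$ separately. Every context in
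$\cX$ keeps a \emph{menu}, which starts as the set of all arms. For
$j=1,\dots,\lceil\log_2(1/\epsilon_*)\rceil$, run a phase with
\[
\epsilon_j=2^{-j},\qquad
\theta_j=\frac{\epsilon_j}{2(2r)^{c_2}},\qquad
t_j=\left\lceil\frac{\epsilon_j\sqrt{DT}}{|\cX|}\right\rceil .
\]

\noindent\textbf{Step 1 -- (Complete the menus):}
Run the procedure of Theorem~\ref{thm:completion} on the entries in the current
menus, with parameters $\theta_j$, $t_j$ and $\ell$. The first time an entry
$(s,a)$ is read in the phase, play $a$ on $\lceil\ell/\theta_j^2\rceil$ arrivals
of $s$ and store the average reward. A context with no pending read gets any arm
of its menu.

\medskip\noindent\textbf{Step 2 -- (Shrink the menus):}
In each menu, keep the arms whose estimate is within $\epsilon_j$ of the largest
estimate in that menu.

\medskip\noindent\textbf{(c)} After the last phase, play any arm of the menu.

\noindent\rule{\linewidth}{0.2pt}\medskip

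The procedure in Step 1 fits a model to random entries. It then finds a small
set that contains the large errors of the fit, except for those in a few rows. It
accepts the fit outside this set and starts again inside it. The details are in
Sections~\ref{app:cover} and~\ref{app:completion}.

\section{Conclusion}

The minimax regret of a contextual bandit with small latent variables is governed
by the partition connectivity of its causal graph. Three questions remain. Our
algorithm searches exponentially large families, and we do not know when
polynomial time suffices. We have not optimized the exponent $c_1$, which grows
quickly with $d$. Finally, the lower bound uses the confounder $Z$. For graphs
with no confounder the upper bound still applies, but we do not determine the
optimal rate.

\appendix
\section{Appendix}

\subsection{Theoretical Insights}

\textbf{Why regression is not enough:}
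A fitted model is accurate on most entries of the menus. It may still be wrong at
one entry in every row, and that entry may be the best arm. Random queries find
only some number $N$ of these errors, which can be far below the number of
parameters. So we do not try to correct the errors. We look for a small set that
contains them.

\medskip\noindent\textbf{Errors recombine:}
Split the mechanisms into blocks. Form a new entry by taking its cell in each
block from a different observed error. Because the error table is multilinear,
such an entry is often an error too, unless the errors concentrate in a small set
described by about $N$ bits. A set of that kind can be learned from about $N$
errors. The formula for $D$ is what guarantees a suitable choice of blocks
(Lemma~\ref{lem:partition}).

\medskip\noindent\textbf{Using the recombined errors:}
Suppose that errors are common when all cells come from observed errors. They are
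rare when all cells are typical. Changing one block at a time, we find a block
whose suspicious cells are few and can be flagged by one query each. The block
that contains $Z$ may have too many cells to query. Flagging them is an instance
of the same problem with fewer mechanisms, and we solve it by recursion.

\subsection{Conventions}\label{app:conventions}

In Sections~\ref{app:partition}--\ref{app:online}, we write $x\lesssim y$ if
$x\le\ell^{O(1)}y$, with an exponent depending only on $d$. We call $x$
\emph{mild} if $x\lesssim1$. After replacing $\ell$ by a fixed power, we may
assume that it exceeds any given constant depending on $d$. We also round $D$ up
to an integer.

Every estimate below fails with probability at most $e^{-\ell^2}$, by a Chernoff
bound and a union bound, once its sample size is increased by a mild factor.
There are mildly many such steps in all. ``With high probability'' refers to the
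event that none of them fails. A procedure that exceeds its budget of reads or
batches is stopped, and this counts as a failure.

In proving Theorem~\ref{thm:completion}, we round the labels in~\eqref{eq:rank}
towards zero to multiples of $\theta/(dr)$. This changes $U$ by at most $\theta$.
After doubling $\theta$, we may therefore assume that $U$ is a \emph{grid table},
meaning that its labels lie in a known finite set whose size has mild logarithm.

\subsection{Choosing a Partition}\label{app:partition}

In every partition, the block with index $0$ is the one that contains $Z$.

\begin{lemma}\label{lem:size}
\textup{(i)} We have $L\le D$, $K\le D$, and $n_v\le D$ for all $v\in\cV$.

\noindent\textup{(ii)} If $Z\in B\subseteq\cV$ and $1\le N\le D$, then $B$ has a
partition $P_0,\dots,P_k$, with $k\ge0$, such that
\[
K_{P_0}\prod_{i=1}^k\frac{n_{P_i}}N\le\frac DN .
\]
\end{lemma}

\begin{proof}
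(i) Take $B=\{Z\}$, $\cV$ and $\{Z,v\}$ in the definition of $D$. Note that
$\lambda\ge1$ always, and that $\lambda(\{Z,v\})=n_v/K_v$.

(ii) If $B=\{Z\}$ or $N\le\lambda(B)$, take $k=0$. Otherwise take a partition
that attains $\lambda(B)$. The left side is then
$K_B(\lambda(B)/N)^k\le K_B\lambda(B)/N\le D/N$.
\end{proof}

Let $\mu$ be a measure on entries that is supported on $L'$ rows, each of mass at
most $1/L'$. For $\kappa\ge1$, call $e=(s,a)\in\supp\mu$ \emph{$\kappa$-regular}
if, for all nonempty $B\subseteq B'\subseteq\cV$,
\[
\mu(s)\ge\frac1{\kappa L'},\qquad
\mu(e_B)\ge\frac1{\kappa n_B},\qquad
\mu(e_{B'})\ge\frac{n_B}{\kappa n_{B'}}\,\mu(e_B).
\]
Each of these inequalities fails on a set of mass at most $1/\kappa$. For the
last one, note that a $B$-cell splits into $n_{B'}/n_B$ cells of $B'$. Hence the
irregular entries have mass at most $4^d/\kappa$.

Given $V\subseteq\cV$ with $Z\in V$, the \emph{best partition of $e$ at scale
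$N$} is the partition $B_0,\dots,B_b$ of $V$ that maximizes
$\prod_{j}\big(N\mu(e_{B_j})\big)$. We allow $b=0$ and break ties in a fixed way.
We abbreviate $e_{B_j}$ to $e_j$, and we write $e_I$ for the cell of
$\bigcup_{j\in I}B_j$.

\begin{lemma}\label{lem:partition}
Let $e$ be $\kappa$-regular, let $1\le N\le D$, and put $\kappa'=\kappa^{d+1}$.
The best partition of $e$ at scale $N$ satisfies
\begin{align}
\mu(e_I)&\le N^{|I|-1}\prod_{j\in I}\mu(e_j)
&&\text{for all nonempty }I\subseteq\{0,\dots,b\},\label{eq:balanced}\\
\mu(e_0)&\ge N/(\kappa'DL'),&&\label{eq:row}\\
\mu(e_j)&\ge1/(\kappa'D)&&\text{for }1\le j\le b.\label{eq:column}
\end{align}
\end{lemma}

\begin{proof}
Merging the blocks in $I$ does not increase the product. This
is~\eqref{eq:balanced}.

For~\eqref{eq:row}, split $B_0$ into $P_0,\dots,P_k$ by
Lemma~\ref{lem:size}(ii). Optimality and regularity give
\[
N\mu(e_0)\ge\prod_{i=0}^kN\mu(e_{P_i})
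\ge\frac{N}{\kappa^{k+2}L'K_{P_0}}\prod_{i=1}^k\frac N{n_{P_i}}
\ge\frac{N^2}{\kappa'DL'}.
\]

For~\eqref{eq:column}, split $\{Z\}\cup B_j$ into $P_0,\dots,P_k$ by the same
lemma. Replace the blocks $B_0,B_j$ by $B_0\cup P_0,P_1,\dots,P_k$. Since
$n_{B_0\cup P_0}\le n_{B_0}K_{P_0}$, we get
\[
N\mu(e_0)\cdot N\mu(e_j)
\ge\frac{N\mu(e_0)}{\kappa^{k+1}K_{P_0}}\prod_{i=1}^k\frac N{n_{P_i}}
\ge N\mu(e_0)\cdot\frac N{\kappa'D}.\qedhere
\]
\end{proof}

\subsection{A Container Lemma}\label{app:container}

Fix a measure $\mu$ of mass at most $1$, an integer $N\ge1$, and a partition
$B_0,\dots,B_b$ of a set $V\subseteq\cV$. Fix a set $E'\subseteq\supp\mu$ on
which~\eqref{eq:balanced} holds. Assume that each mechanism outside $V$ has at
most $N$ cells that meet $\supp\mu$.

A \emph{sample} is a family of entries $x^{j,i}\in E'$, for $0\le j\le b$ and
$1\le i\le N$. Given a set $\cR$ of deleted indices $(j,i)$, define, for each
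$B_j$-cell $c$ of positive mass,
\begin{equation}\label{eq:g}
g_j(c)=\frac{\#\{i:(j,i)\notin\cR,\ x^{j,i}\in c\}}{N\mu(c)} .
\end{equation}

\begin{lemma}\label{lem:container}
Let $\Lambda\ge1$ be mild and let $\tau>0$. There are a number $\gamma\in(0,1)$
with $\gamma\gtrsim1$, depending only on $\Lambda$, $r$ and $d$, and a family
$\cC$ of sets of entries with $\log|\cC|\lesssim N$, such that the following
holds. Let $\Delta$ be a difference of two grid tables. Let $\sigma$ be $\mu$
conditioned on a nonempty subset of $\{e\in E':|\Delta(e)|>(2r)^d\tau\}$. Then at
least one of these statements is true.
\begin{enumerate}
\item[\textup{(i)}] Some $C\in\cC$ has $\sigma(C)-\Lambda\mu(C)\ge1/4$.
\item[\textup{(ii)}] If the sample is drawn i.i.d.\ from $\sigma$, and $\cR$
depends on it in any way with $\EE|\cR|\le\gamma N$, then
\[
\EE\sum_{e\in E':\,|\Delta(e)|>\tau}\mu(e)\prod_{j=0}^bg_j(e_j)\ge\gamma .
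\]
\end{enumerate}
\end{lemma}

\begin{proof}
The table $\Delta$ has the form~\eqref{eq:rank} with $2r$ terms. We may fix the
labels of the mechanisms outside $V$ on $\supp\mu$. The logarithm of the number
of choices is $\lesssim N$, so we can take the union of the resulting families.
Let $h(e)$ be the coordinatewise product of these labels at $e$, and put
\[
f_e(y_0,\dots,y_b)=\sum_{i=1}^{2r}h(e)_i\prod_{j=0}^b(y_j)_i .
\]
A \emph{scenario} is a choice of the remaining labels and of an admissible
$\sigma$. In a scenario, each entry $e$ gives a \emph{labelled entry} $(e,y)$,
where $y_j$ is the coordinatewise product of $w_v(e_v)$ over $v\in B_j$. Then
$y_j$ depends only on $e_j$, and $\Delta(e)=f_e(y)$.

\medskip\noindent\emph{Step 1: a stable statistic.}
Consider any sample of labelled entries, whether or not it comes from a single
scenario. A \emph{configuration} is an entry $e\in E'$ together with indices
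$i_0,\dots,i_b$ such that $x^{j,i_j}\in e_j$ for all $j$, and such that
$|f_e(y_0,\dots,y_b)|>\tau$, where $y_j$ is the $j$-th label of $x^{j,i_j}$. Its
weight is $\mu(e)/\prod_j\big(N\mu(e_j)\big)$. Let $\Gamma_\cR$ be the total
weight of the configurations that use no index in $\cR$. Within a scenario,
$\Gamma_\cR$ is the sum in (ii). Put
\[
\gamma_0=\frac{(512d^2r)^{-d}}{8\Lambda},\qquad
\Xi=\frac{d\,2^d\Lambda^{2d}}{\gamma_0},\qquad
\Psi=\min_{\cR}\Big(\Gamma_\cR+\frac{\Xi|\cR|}N\Big)\ge0 .
\]
Changing one labelled entry changes $\Psi$ by at most $\Xi/N$, because we can
delete that entry.

Call a scenario \emph{dense} if $\EE\Psi>\gamma_0/8$ for a sample drawn from its
$\sigma$. A dense scenario satisfies (ii) with $\gamma=\gamma_0/(16\Xi)$. It
remains to arrange (i) for the other scenarios.

\medskip\noindent\emph{Step 2: independent labels make $\Psi$ large.}
Let $\nu$ be a distribution on labelled entries $(e,y)$ with $e\in E'$ and
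$|f_e(y)|>(2r)^d\tau$. Define
$\operatorname{ex}(\nu)=\sum_e(\nu(e)-\Lambda\mu(e))_+$. We claim that, for a
sample drawn i.i.d.\ from $\nu$,
\begin{equation}\label{eq:independent}
\operatorname{ex}(\nu)\le1/2\quad\Longrightarrow\quad\EE\Psi\ge\gamma_0 .
\end{equation}

We start with a fact about a distribution on $\mathbb R^{2r}$. Let $k=32dr$.
Among any $k$ vectors, choose a basis of their span of maximal volume. By
Cramer's rule, every one of the vectors is a combination of this basis with
coefficients in $[-1,1]$. So, by symmetry, with probability at least $1-2r/k$ a
draw $y$ is such a combination of at most $2r$ out of $k-1$ further draws. Call
$y$ \emph{typical} if this event has conditional probability at least $1/2$ given
$y$. A draw is atypical with probability at most $4r/k=1/(8d)$. If $y$ is
typical, $u$ is any linear functional and $y'$ is a fresh draw, a union bound
gives
\begin{equation}\label{eq:typical}
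\PP\big(|u(y')|\ge|u(y)|/(2r)\big)\ge1/(64dr).
\end{equation}

Now keep each member $(e,y)$ of the sample with probability
$\min\{1,\Lambda\mu(e)/\nu(e)\}$. The kept draws follow a measure $\nu'$ of mass
at least $1/2$, with $\nu'(e)\le\Lambda\mu(e)$. Let $\Gamma'$ be the weight of
the configurations that use only kept draws. Let $\Gamma'_{j,i}$ be the part of
this weight that uses the index $(j,i)$. Since $(x-z)_+\le x^2/(4z)$ for $z>0$,
\begin{equation}\label{eq:load}
\Psi\ge\Gamma'-\sum_{j,i}\Big(\Gamma'_{j,i}-\frac\Xi N\Big)_+
\ge\Gamma'-\frac N{4\Xi}\sum_{j,i}(\Gamma'_{j,i})^2 .
\end{equation}

For the first term, we have
\[
\EE\Gamma'=\sum_{e\in E'}\mu(e)\,p_e\prod_j\frac{\nu'(e_j)}{\mu(e_j)} .
\]
Here $p_e$ is the probability that $|f_e(y'_0,\dots,y'_b)|>\tau$, when the $y'_j$
are independent and $y'_j$ has the law of the $j$-th label under $\nu'$ given the
cell $e_j$. Call $(e,y)$ \emph{good} if, for every $j$, we have
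$\nu'(e_j)\ge\mu(e_j)/(8d)$ and $y_j$ is typical for this conditional law. Each
of these at most $2d$ conditions fails on $\nu'$-mass at most $1/(8d)$. So the
good pairs have $\nu'$-mass at least $1/4$, and the entries that occur in them
have $\mu$-mass at least $1/(4\Lambda)$.

For a good pair, replace $y_0,\dots,y_b$ by $y'_0,\dots,y'_b$ one at a time. The
function $f_e$ is linear in each argument, so~\eqref{eq:typical} gives
$p_e\ge(64dr)^{-d}$. Therefore
\[
\EE\Gamma'\ge(4\Lambda)^{-1}(8d)^{-d}(64dr)^{-d}=2\gamma_0 .
\]

For the second term, consider pairs of configurations, on entries $e$ and $e'$,
whose indices agree exactly in a nonempty set $I$ of blocks. This forces
$e_I=e'_I$. There are at most $N^{2(b+1)-|I|}$ choices of indices. For each
choice, the draws are kept and fall in the required cells with probability at
most $\Lambda^{2d}\prod_j\mu(e_j)\prod_{j\notin I}\mu(e'_j)$. So the expected sum
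of the products of their weights is at most
\[
\Lambda^{2d}\sum_{\substack{e,e'\in E'\\ e_I=e'_I}}
\frac{\mu(e)\mu(e')}{\prod_{j\in I}\big(N\mu(e_j)\big)}
\le\Lambda^{2d}\sum_{e\in E'}
\frac{\mu(e)\mu(e_I)}{\prod_{j\in I}\big(N\mu(e_j)\big)}
\le\frac{\Lambda^{2d}}N ,
\]
by~\eqref{eq:balanced}. Each pair is counted at most $d$ times in
$\sum_{j,i}(\Gamma'_{j,i})^2$, so this sum has mean at most
$d\,2^d\Lambda^{2d}/N$. Substituting in~\eqref{eq:load}
proves~\eqref{eq:independent}.

\medskip\noindent\emph{Step 3: pinning.}
Take any nonempty collection of scenarios that are not dense. Draw one uniformly,
and then draw labelled entries $X_1,X_2,\dots$ independently from its $\sigma$.
This sequence is exchangeable. Hence the conditional entropies
$h_i=\mathrm{Ent}(X_{i+1}\mid X_1,\dots,X_i)$ are nonincreasing, and
$h_0\lesssim1$. Put $n=(b+1)N$ and $\delta=(\gamma_0/(8d\Xi))^2$. There is an
index $i\le nh_0/\delta\lesssim N$ with $h_i-h_{i+n}\le\delta$.

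Given $X_1,\dots,X_i$, let $\nu$ be the law of $X_{i+1}$ and let $P$ be the joint
law of the next $n$ draws. Every marginal of $P$ is $\nu$, so
\[
\EE\,\mathrm{KL}(P\,\|\,\nu^{\otimes n})
=nh_i-\sum_{j=0}^{n-1}h_{i+j}\le n\delta .
\]
Marton's transportation inequality~\cite[Chapter 8]{blm} has the following
consequence. If a function of $n$ coordinates changes by at most $z$ when one
coordinate changes, then its means under $P$ and under a product measure $P'$
differ by at most $z\sqrt{n\,\mathrm{KL}(P\|P')/2}$. Apply this to $\Psi$ and
average over $X_1,\dots,X_i$. By Jensen's inequality,
\[
\EE\big[\EE_{\nu^{\otimes n}}\Psi\big]
\le\gamma_0/8+d\,\Xi\sqrt\delta=\gamma_0/4 .
\]
By~\eqref{eq:independent}, $\operatorname{ex}(\nu)>1/2$ with probability at least
$3/4$.

Let $C=\{e:\nu(e)>\Lambda\mu(e)\}$. This set is determined by $X_1,\dots,X_i$, so
it ranges over a family whose size has logarithm $\lesssim N$. The conditional
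mean of $\sigma(C)$ is $\nu(C)$. Therefore
\[
\EE[\sigma(C)-\Lambda\mu(C)]=\EE\operatorname{ex}(\nu)\ge3/8 .
\]
The variable in brackets is at most $1$, so it is at least $1/4$ with probability
at least $1/8$. Thus this family gives (i) for at least one eighth of the
collection.

Remove those scenarios and repeat. The logarithm of the number of scenarios is
$\lesssim LK$, so $\lesssim LK$ repetitions suffice. Since $\log(LK)\le\ell$, the
union $\cC$ of all the families has $\log|\cC|\lesssim N$.
\end{proof}

The family $\cC$ does not depend on $\Delta$ or $\sigma$, so the learner can
construct it.

\subsection{Locating the Errors of a Fitted Model}\label{app:cover}

Fix a known grid table $U'$, and let $\Delta=U-U'$. For $k\ge0$ put
\[
\vartheta_k=\big(3(2r)^d\big)^k\theta,\qquad
F_k=\{e:|\tilde U(e)-U'(e)|>\vartheta_k\}.
\]
One read decides membership in these sets. For $k\ge1$ and
$\tau=2\vartheta_{k-1}$,
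\begin{equation}\label{eq:levels}
F_k\subseteq\{|\Delta|>(2r)^d\tau\},\qquad
\{|\Delta|>\tau\}\subseteq F_{k-1}\subseteq F_0 .
\end{equation}

Fix a set of $L'$ rows with $Q:=tL'\ge D$. Call a set of entries \emph{thin} if
it meets $\lesssim D/t$ rows. An \emph{input of level $k$} is a triple
$(\mu,V,N_0)$, where $Z\in V\subseteq\cV$, $|V|\le k$, and $N_0\in[1,D]$ is an
integer, with these properties.
\begin{enumerate}
\item[(I1)] The measure $\mu$ is supported on the $L'$ rows, and each row has
mass at most $1/L'$.
\item[(I2)] Each $V$-cell contains at most one entry of $\supp\mu$, and every
such entry has $\mu(e)\gtrsim N_0/(DL')$.
\item[(I3)] Each mechanism outside $V$ has at most $N_0$ cells that meet
$\supp\mu$.
\end{enumerate}

\begin{lemma}\label{lem:cover}
Let $1\le k\le d$, and let $\beta\in(0,1)$ with $\beta\gtrsim1$. There are a
number $\eta=\eta_k(\beta)\in(0,1)$ with $\eta\gtrsim1$ and a procedure
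$\mathrm{Cover}_k$ for inputs of level $k$ with the following properties. It uses
mildly many batches and $\lesssim t$ reads in each row, all inside $\supp\mu$.
With high probability it returns a set $C$ such that
\begin{enumerate}
\item[\textup{(a)}] $(F_k\cap\supp\mu)\setminus C$ is thin;
\item[\textup{(b)}] if $\mu(F_0)\le\eta$, then $\mu(C)\le\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$. No recursive call is made when $k=1$. Put
\[
\kappa=3\cdot4^d/\beta,\qquad\kappa'=\kappa^{d+1},\qquad
\Lambda=3(2d^d\log Q+1)/\beta .
\]
Take $\gamma$ from Lemma~\ref{lem:container}, and then put
\begin{gather*}
M=\frac{2d(d+1)\Lambda}\gamma,\qquad
\zeta=\frac\gamma{2M^d},\qquad
\beta^+=\frac\zeta{2\Lambda},\\
\eta^+=\eta_{k-1}(\beta^+),\qquad
\xi=\frac{\zeta\eta^+}4,\qquad
\eta=\frac\xi{2(2\Lambda)^d},
\end{gather*}
with $\eta^+=1$ if $k=1$. These numbers and their reciprocals are all mild. A
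draw from $\mu$ returns nothing with the probability that $\mu$ leaves
unassigned.

\medskip\noindent\emph{Initialization.}
Estimate $\mu(F_0)$ to within $\eta/2$. If the estimate exceeds $3\eta/2$, return
$C=\supp\mu$; both conclusions then hold. Otherwise
$\mu(F_0)\le2\eta\le\beta/3$.

Put all entries that are not $\kappa$-regular into $C$. Read all entries with
$\mu(e)\ge1/(\kappa'L')$, of which each row has at most $\kappa'$, and put those
in $F_k$ into $C$. Now $\mu(C)\le2\beta/3$. Let
$F=(F_k\cap\supp\mu)\setminus C$. The procedure cannot list $F$, but it can test
membership in it.

\medskip\noindent\emph{The main loop.}
Estimate $\mu(F)$ from $\lesssim Q$ draws from $\mu$. We either conclude that
$Q\mu(F)\le8N_0$, or find an integer $N'\ge N_0$ with $N'\le Q\mu(F)\le8N'$. In
the first case (I2) gives $|F|\lesssim D/t$, so $F$ is thin and we return $C$.

In the second case let $N=\min\{N',D\}$, so that $N\ge N_0$. Classify the regular
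entries by their best partition of $V$ at scale $N$. There are at most $d^d$
classes. By sampling, find a class $E'$ with $\mu(F\cap E')\ge\mu(F)/(2d^d)$. Let
$B_0,\dots,B_b$ be its partition, and let $\sigma$ be $\mu$ conditioned on
$F\cap E'$. By rejection sampling, $\lesssim N$ draws from $\sigma$ cost
$\lesssim Q$ draws from $\mu$.

A \emph{move} is a pair of sets $(H,C')$ with three properties: $C'$ is known;
membership of an entry in $H$ can be decided by at most one read in its own row;
and $(H\cap F)\setminus C'$ is thin. Its \emph{gain} is
$\sigma(H)-\Lambda\mu(C')$. Any known set $H$ gives a move $(H,H)$. We show below
how to find a move with gain $\gtrsim1$. We then add $C'$ to $C$, remove $H$ from
$F$, and repeat the loop.

Suppose for now that such moves can be found. An iteration multiplies $\mu(F)$ by
at most $\exp(-\sigma(H)/(2d^d))$, and it takes place only if $\mu(F)\ge1/Q$. So
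the values $\sigma(H)$ sum to at most $2d^d\log Q+1$. Hence there are mildly many
iterations. Since $\mu(C')\le\sigma(H)/\Lambda$, they add mass at most $\beta/3$
to $C$, which proves (b). A union of mildly many thin sets is thin, which proves
(a). A membership test for $F$ takes mildly many reads in a single row. By (I1),
$\lesssim Q$ draws from $\mu$ therefore cost $\lesssim t$ reads in each row.

\medskip\noindent\emph{Finding a move when $b=0$.}
By (I2) and~\eqref{eq:row}, every $e\in E'$ has $\mu(e)\ge N/(\kappa'DL')$. After
the initialization, $F$ has no entry of mass $1/(\kappa'L')$ or more. So $N<D$,
and thus $N=N'$. It follows that
\[
|F\cap E'|\le\frac{8N}Q\cdot\frac{\kappa'DL'}N=\frac{8\kappa'D}t .
\]
Hence $(E',\emptyset)$ is a move with gain $1$.

\medskip\noindent\emph{Finding a move when $b\ge1$.}
Here $k\ge2$. We describe a random trial that produces four kinds of moves.
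Expectations refer to one trial, with $F$ and $\sigma$ fixed.

\smallskip\noindent\textbf{1. A container.}
Apply Lemma~\ref{lem:container} with $\tau=2\vartheta_{k-1}$. Its hypotheses hold
by \eqref{eq:balanced}, (I3) and~\eqref{eq:levels}. With $\lesssim N$ draws from
$\sigma$, estimate the $\sigma$-mass of every member of $\cC$ to within $1/16$.
Take the member with the largest estimated gain. If (i) holds, its gain is at
least $1/8$. In the rest of the analysis we assume that (ii) holds.

\smallskip\noindent\textbf{2. Crowded cells.}
For $j=b,b-1,\dots,0$ in turn, define the measure
\[
\rho_j(e)=\mu(e)\,\mathbf 1\{e\in E'\}\prod_{u>j}g_u(e_u).
\]
Call a $B_j$-cell $c$ \emph{crowded} if $\rho_j(c)>M^{b+1-j}\mu(c)$. Let $O_j$ be
the union of the crowded $B_j$-cells and of the rows $s$ with
$\rho_u(s)>M^{b+1-u}\mu(s)$ for some $u\ge j$. Then draw
$x^{j,1},\dots,x^{j,N}$ from $\sigma$, delete those that lie in $O_j$, and define
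$g_j$ by~\eqref{eq:g}. Conditionally on the earlier draws, which determine
$\rho_j$ and $O_j$,
\begin{equation}\label{eq:mean}
\EE\,g_j(c)\le\sigma(c)/\mu(c).
\end{equation}

The function $g_j$ vanishes on crowded cells, and $\sum_c\mu(c)g_j(c)\le1$. So
$\rho_{j-1}$ has mass at most $M^{b+1-j}$, while $\rho_b$ has mass at most $1$.
Markov's inequality gives $\mu(O_j)\le(d+1)/M=\gamma/(2d\Lambda)$. The sets $O_j$
are known. If $\EE\sigma(O_j)\ge\gamma/d$ for some $j$, then the move
$(O_j,O_j)$ has expected gain at least $\gamma/(2d)$. Otherwise the expected
number of deletions is at most $\gamma N$. Then (ii) and~\eqref{eq:levels} give
\begin{equation}\label{eq:dense}
\EE\sum_{e\in F_{k-1}}\rho_0(e)g_0(e_0)\ge\gamma .
\end{equation}
In the rest of the analysis we assume~\eqref{eq:dense}.

\smallskip\noindent\textbf{3. Probes.}
For each $j\ge0$ and each $B_j$-cell $c$ of positive mass, independently choose
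at most one \emph{probe}. The entry $e\in c\setminus O_j$ is chosen with
probability $\rho_j(e)/(M^d\mu(c))$. These probabilities sum to at most $1$,
because $c\setminus O_j$ is empty if $c$ is crowded. Put
$\phi_j=\EE\,\rho_j(F_0\setminus O_j)$.

For $j\ge1$, read all the probes. A row $s$ that can contain such a probe has
$\rho_j(s)\le M^d/L'$. By~\eqref{eq:column}, the expected number of probes in it
is at most $\kappa'D/L'\le\kappa't$, so the budget is respected.

Let $H_j$ be the union of the $B_j$-cells whose probe lies in $F_0$. This set is
known, and $\EE\mu(H_j)=\phi_j/M^d$. By~\eqref{eq:mean},
\[
M^d\,\EE\sigma(H_j)
=\EE\sum_{e\in F_0\setminus O_j}\rho_j(e)\frac{\sigma(e_j)}{\mu(e_j)}
\ge\EE\,\rho_{j-1}(F_0\setminus O_j)\ge\phi_{j-1}.
\]
For the last inequality, take $e\notin O_{j-1}$ with $\rho_{j-1}(e)>0$. Its
$B_j$-cell is not crowded, since $g_j(e_j)>0$. Its row is not one of the rows
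placed in $O_j$, since those rows are also placed in $O_{j-1}$. So
$e\notin O_j$. We conclude that the move $(H_j,H_j)$ has expected gain at least
\begin{equation}\label{eq:hybrid}
(\phi_{j-1}-\Lambda\phi_j)/M^d .
\end{equation}

\smallskip\noindent\textbf{4. Recursion.}
Define $\mu^+$ by giving the mass $\mu(c)$ to the probe of each $B_0$-cell $c$
that has one. Then $(\mu^+,B_0,N)$ is an input of level $k-1$. Indeed, (I1) holds
because each $B_0$-cell lies in one row, and (I2) follows from~\eqref{eq:row}.
Property (I3) holds outside $V$ because $N_0\le N$. It holds on $B_j$, for
$j\ge1$, because $g_j$ is nonzero on at most $N$ cells.

Run $\mathrm{Cover}_{k-1}$ on this input with parameter $\beta^+$, and let $C^+$
be its output. Let $H_0$ be the union of the $B_0$-cells whose probe lies in
$F_{k-1}$. Let $C'$ be the union of those whose probe lies in $C^+$. By (a) at
level $k-1$, the pair $(H_0,C')$ is a move. Moreover $\mu(C')=\mu^+(C^+)$.

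The set $O_0$ is a union of $B_0$-cells, and $g_0$ vanishes on them. So
\eqref{eq:mean} and~\eqref{eq:dense} give
$\EE\sigma(H_0)\ge\gamma/M^d=2\zeta$. Hence $\sigma(H_0)\ge\zeta$ with
probability at least $\zeta$. Also $\EE\mu^+(F_0)=\phi_0/M^d\le\phi_0$.

\medskip\noindent\emph{One of the moves succeeds.}
Suppose first that $\phi_0\le\xi$. Then $\mu^+(F_0)>\eta^+$ with probability at
most $\zeta/4$. By (b) at level $k-1$, with probability at least $\zeta/2$ the
move $(H_0,C')$ has gain at least $\zeta-\Lambda\beta^+=\zeta/2$.

Suppose instead that $\phi_0>\xi$. We have
$\phi_b\le\mu(F_0)\le2\eta\le\xi(2\Lambda)^{-b}$. Take the least $j\ge1$ with
$\phi_j\le\xi(2\Lambda)^{-j}$. Then
\[
\phi_{j-1}-\Lambda\phi_j\ge\tfrac12\,\xi(2\Lambda)^{1-j}\ge\eta,
\]
and by~\eqref{eq:hybrid} the move $(H_j,H_j)$ has expected gain at least
$\eta/M^d$.

Gains are at most $1$, so a move with expected gain at least $2\alpha$ has gain
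at least $\alpha$ with probability at least $\alpha$. Put $\alpha=\eta/(2M^d)$.
We have shown that, in every case, a trial produces a move of gain at least
$\alpha$ with probability at least $\alpha$. Run mildly many independent trials.
Estimate all their gains to within $\alpha/4$ from fresh draws from $\sigma$, and
choose the best move. With high probability its gain is at least
$\alpha/2\gtrsim1$.

Each trial uses mildly many batches and $\lesssim t$ reads in each row, including
its recursive call. This completes the induction.
\end{proof}

\subsection{Completion on an Arbitrary Pattern}\label{app:completion}

\begin{proof}[Proof of Theorem~\ref{thm:completion}]
Let $E_s$ be the set of entries of $E$ in row $s$ that have no estimate yet. Let
$L'$ be the number of rows with $E_s\ne\emptyset$. While $tL'\ge D$, perform the
following iteration.

Give mass $1/(L'|E_s|)$ to each entry of $E_s$, and call this measure $\mu$.
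Since $K\le D$, the triple $(\mu,\cV,1)$ is an input of level $d$. By
Lemma~\ref{lem:size}(i), the logarithm of the number of grid tables is
$\lesssim D\le tL'$.

Read $\lesssim D$ draws from $\mu$, and choose a grid table $U'$ that is within
$\theta$ of $\tilde U$ on all of them. The table $U$ qualifies, so one exists. By
a union bound over grid tables, with high probability $\mu(F_0)\le\eta_d(1/4)$.
Run $\mathrm{Cover}_d$ with $\beta=1/4$, obtaining $C$. Set $\hat U=U'$ on
$E_s\setminus C$, and replace $E_s$ by $E_s\cap C$.

Outside a thin set, the new estimates have error at most $\vartheta_d+\theta$.
Since $\mu(C)\le1/4$, at least half of the $L'$ rows lose at least half of their
entries. So the sum of $1+\log_2|E_s|$ over the nonempty rows falls by at least
$L'/2$. This is at least a fraction $1/(2+2\log_2K)$ of its value, and hence
there are mildly many iterations.

When the loop ends, fewer than $D/t$ rows remain, and we fill them arbitrarily.
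These rows, together with the mildly many thin sets, account for $\lesssim D/t$
rows. The total failure probability is at most
$\ell^{O(1)}e^{-\ell^2}\le e^{-\ell}$.
\end{proof}

\subsection{Putting it together: Online Analysis}\label{app:online}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let the process run past time $T$, so that all phases end. For each phase and
entry, generate in advance the rewards that a read would use, and let $\tilde U$
be the table of their averages. By Hoeffding's inequality, $\tilde U$ is within
$\theta_j$ of $U$ everywhere, except with probability $2LKe^{-2\ell}$. Since
$t_j\le T$, our choice of $\ell$ meets the requirement of
Theorem~\ref{thm:completion}. We apply that theorem conditionally on $\tilde U$.
These failure events, and those of the Chernoff bounds below, have total
probability $\lesssim1/T$. They contribute $\lesssim1$ to the regret, and we
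exclude them.

Part (a) of the algorithm lasts $\lesssim L/\epsilon_*\le\sqrt{DT}$ rounds. Each
discarded context has probability at most $2\epsilon_*/L$, so together they cost
at most $2\sqrt{DT}$. Every other context has probability within a factor $2$ of
its empirical frequency. There are mildly many groups, and the probabilities
within a group $\cX$ differ by a factor of at most $8$. Two facts follow from
Chernoff bounds. Each context of $\cX$ arrives $\lesssim T/|\cX|$ times up to
time $T$. Also, phase $j$ lasts for $\lesssim|\cX|t_j/\epsilon_j^2$ arrivals from
$\cX$, because it has mildly many batches.

Say that a row \emph{fails} in phase $j$ if some estimate in its menu is wrong by
more than $\epsilon_j/2$. By Theorem~\ref{thm:completion}, $\lesssim D/t_j$ rows
fail in phase $j$. If a row has not failed in phases $1,\dots,j$, then after
phase $j$ its menu contains an optimal arm and only arms with gap at most
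$2\epsilon_j$. Menus only shrink. So a row that has not failed before phase $j$
suffers a gap of at most $4\epsilon_j$ in every round from the start of that
phase, even if it fails later.

The regret on the group $\cX$ has three parts.
\begin{itemize}
\item Rows whose first failure is in phase $j$ cost, from that phase on,
\[
\lesssim\frac D{t_j}\cdot\frac T{|\cX|}\cdot\epsilon_j\le\sqrt{DT}.
\]
\item During phase $j$, rows that have not failed cost
\[
\lesssim\frac{|\cX|t_j}{\epsilon_j}\le\sqrt{DT}+\frac L{\epsilon_j}\le3\sqrt{DT},
\]
because $L\le D$ and $\epsilon_j\ge\epsilon_*/2$.
\item After the last phase, rows that never failed cost at most
$2\epsilon_*T=2\sqrt{DT}$.
\end{itemize}
Summing over the mildly many phases and groups proves the theorem.
\end{proof}

\subsection{Proof of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $B$ attain the maximum in the definition of $D$, and write
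$\lambda=\lambda(B)$. Suppose first that $K_B\ge2$, so that $|B|\ge2$. Action
variables outside the scopes of $B$ will have no effect, and we ignore them. Put
\[
c_0=\frac1{20d^{d+1}},\qquad
N=\max\{1,\lfloor c_0\lambda\rfloor\},\qquad
\epsilon=\frac18\min\Big\{1,\sqrt{NK_B/T}\Big\}.
\]

\noindent\emph{The instance.}
Draw $N$ independent uniform entries $e^i=(s^i,a^i)$. The context distribution
picks a uniform index $i$ and returns $s^i$. Rewards are Bernoulli with mean
\[
U(e)=\frac12+\epsilon\prod_{v\in B}
\mathbf 1\big\{e_v\in\{e_v^1,\dots,e_v^N\}\big\}.
\]
This is a causal model on $G$ with binary latent variables. Let each mechanism
compute the AND of its latent parents and, if it lies in $B$, of its own
indicator. Every latent variable is an ancestor of $Y$, so $Y$ receives the whole
product.

\medskip\noindent\emph{Most planted entries do not interact.}
A \emph{collision} is a nonconstant map $\iota:B\to\{1,\dots,N\}$ for which some
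entry $e$ has $e_v=e_v^{\iota(v)}$ for all $v\in B$. There are none if $N=1$.
Otherwise $N\le c_0\lambda$. The expected number of collisions whose level sets
form a given partition $B_0,\dots,B_b$ is then at most
\[
\frac{N^{b+1}n_B}{n_{B_0}\cdots n_{B_b}}\le N(N/\lambda)^b\le c_0N .
\]
Call $i$ \emph{clean} if it lies in the range of no collision. There are at most
$d^d$ partitions, and a collision involves at most $d$ indices. By symmetry, each
$i$ is clean with probability at least $19/20$.

A clean index $i$ has three properties.
\begin{enumerate}
\item No other index $i'$ has $s^{i'}=s^i$. Otherwise, sending $Z$ to $i'$ and
the rest of $B$ to $i$ would give a collision.
\item The only entry of row $s^i$ with mean $1/2+\epsilon$ is $e^i$. Any such
entry is witnessed by a map with $\iota(Z)=i$, and this map must be constant.
\item Removing $e^i$ from the planted list changes $U$ only at $e^i$. An entry
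whose mean changes has a witness that uses $i$, and this witness must be
constant.
\end{enumerate}

\noindent\emph{The regret at a clean index.}
Fix $i$, and condition on all the contexts and on all the planted arms except
$a^i$. Let $\mathcal G$ be the set of values of $a^i$ that make $i$ clean, and
suppose it is nonempty. Let $\EE_a$ refer to the instance with $a^i=a$. Let
$\EE_0$ refer to the instance with the same context distribution and with $e^i$
removed from the planted list. Let $T_a$ count the plays of $(s^i,a)$. By
property 1, $\sum_a\EE_0T_a=T/N$.

Let $a\in\mathcal G$. By property 3, the divergence from the law of the history
under $\EE_0$ to its law under $\EE_a$ is at most $4\epsilon^2\EE_0T_a$. In each
round, the conditional probability of playing $(s^i,a)$ is a function of the past
with values in $[0,1/N]$. So Pinsker's inequality gives
\[
\EE_aT_a\le\EE_0T_a+\frac TN\,\epsilon\sqrt{2\,\EE_0T_a}.
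\]
By the Cauchy--Schwarz inequality,
\[
\frac1{K_B}\sum_{a\in\mathcal G}\EE_aT_a
\le\frac TN\left(\frac1{K_B}+\epsilon\sqrt{\frac{2T}{NK_B}}\right)
\le\frac{3T}{4N}.
\]
By property 2, the regret in row $s^i$ is $\epsilon(T/N-\EE_aT_a)$ when
$a^i=a\in\mathcal G$. Distinct clean indices have distinct rows. Averaging over
the instance and summing over $i$, the mean regret is at least
\[
\epsilon T\Big(\frac{19}{20}-\frac34\Big)=\frac{\epsilon T}5 .
\]
Since $NK_B\ge c_0D/2$, some instance has the claimed regret.

\medskip\noindent\emph{The case $K_B=1$.}
Splitting off the block $\{Z\}$ shows that $\lambda\le L$, and so $D=L$. Let the
context be uniform, and let $Z=z_s$ for independent uniform bits $z_s$. Let
$\chi(a)$ be a nonconstant bit that depends on one action variable.

Let every latent variable select one of its children. This gives a tree directed
towards $Y$. Pass parities along this tree, with one child of that action
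variable adding $\chi(a)$. Then $Y$ receives $z_s\oplus\chi(a)$, and we can take
$U(s,a)=1/2+\epsilon\,\mathbf 1\{\chi(a)=z_s\}$. The last calculation now applies
with $N=L$, with two arms in place of $K_B$, and with every index clean. It gives
regret at least $\min\{T,\sqrt{2LT}\}/40$.
\end{proof}

\end{document}
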